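# A Short Proof of Convergence for Iterative Refinement in the VEC-SBM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vectorial Edge Covariates Stochastic Block Model (VEC-SBM) attaches a Gaussian vector to every edge of a graph with planted communities. Braun and Sugiyama (2024) showed that iterative refinement turns a rough partition into one whose error is exponentially small in the signal-to-noise ratio. We give a short, self-contained proof based on Chernoff bounds and the Hessian of one convex function. It yields an explicit exponent that is at least as large as theirs. We also show that their initialization condition has to be amended when the distances between communities have different orders of magnitude, and our proof covers the amended statement.

## 1 Introduction

In many networks an edge has content, such as the text of a message, which carries information about its endpoints. The Stochastic Block Model (SBM) of Holland et al. (1983) records only whether the edge exists. Braun and Sugiyama (2024), hereafter BS, added a covariate vector to each edge. They proposed an algorithm, sIR-VEC, that alternates between estimating the parameters and relabeling the nodes. Their main theorem states that it reduces a misclustering rate of $\epsilon/K^2$ to $e^{-(c+o(1))\Delta_{\min}^2}$ in $O(\log n)$ steps, where $\Delta_{\min}^2$ is the signal-to-noise ratio (SNR).

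The difficulty is that the current labels and parameters depend on the data used to update them. BS split the resulting error into twelve terms. To bound these they use a spectral norm estimate, a discrepancy property, a decoupling argument for quadratic forms, and lemmas of Lu and Zhou (2016) and Braun et al. (2022). They conclude with a general theorem of Gao and Zhang (2022).

**Our contributions.**

- We give a proof that imports none of these results. The score of a node is affine in its data, so we can *average it over all nodes that make the same mistake*. The noise then appears only through sums over rectangles $S\times T$. One Chernoff inequality controls these sums for the graph and the covariates together.
- We obtain an explicit exponent, for every density allowed by the assumptions, with $\epsilon$ independent of $K$.
- We correct the statement. The argument of BS treats $np/\Delta_{\min}^2$ as bounded, but their theorem does not assume this, and a counterexample shows that it can then fail. We prove the printed statement whenever the distances between communities are comparable, which includes the regime of their argument. In all other cases we prove its conclusion with the initial errors weighted by these distances.

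**Related work.** Three existing ideas enter the proof.

- *Contraction to an oracle error.* The form of our recursion, and the use of a weighted loss, follow Lu and Zhou (2016), Gao and Zhang (2022) and BS. For the SBM without covariates, Liu et al. (2026) prove such a recursion for variational EM using an operator norm bound. Zhou (2026) obtains oracle guarantees by spectral and leave-one-out arguments. Both allow sparser graphs than we do.
- *Edges between small sets.* Showing that local correction works because small sets span few edges is classical; see Alon and Kahale (1997) and Yun and Proutiere (2016). Guo et al. (2026) recently used it for majority votes. Our Lemma 2 is a signed, vector-valued version of this principle, and it also handles parameter estimation.
- *Bregman divergences.* Writing likelihood clustering through a convex function is due to Banerjee et al. (2005). Dreveton et al. (2023) apply this view to sparse weighted networks.

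**Notations.** We write $\|\cdot\|$ for the Euclidean norm. For an array $X$ and sets $S,T\subset[n]$, we put $X(S,T)=\sum_{i\in S,j\in T}X_{ij}$. As in BS, $K$ is fixed and $n$ is large. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $d$ and on the constants in the hypotheses, but not on $K$ or $\epsilon$.

## 2 Model and algorithm description

We recall the model in Section 2.1 and the algorithm in Section 2.2. Both are those of BS.

### 2.1 The VEC-SBM

A labeling $z:[n]\to[K]$ defines communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. For $i\le j$, draw independently
$$A_{ij}\sim\mathrm{Bernoulli}(\Pi_{z_iz_j}),\qquad G_{ij}\sim\mathcal N(\mu_{z_iz_j},\Sigma_{z_iz_j}),$$
and extend both arrays by symmetry. (The proofs are unchanged if $G_{ij}$ and $G_{ji}$ are independent.) Here $\mu_{kl}=\mu_{lk}\in[-1,1]^d$ and $d=O(1)$. We observe $A_{ij}$ and $A_{ij}G_{ij}$.

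**Assumption A1.** $n/(\alpha K)\le n_k\le\alpha n/K$ for all $k$, where $\alpha\ge1$ is a constant.

**Assumption A2.** Every $\Sigma_{kl}$ is the identity matrix.

**Assumption A3.** $\Pi_{kk}=p$ and $\Pi_{kl}=q$ for $k\ne l$, where $0<q<p<1$.

**Assumption A4.** $p=o(1)$, $p/q=O(1)$, $np=\Omega(\log n)$ and $n(\sqrt p-\sqrt q)^2/K<\log n$.

Given labels $a\neq b$, we abbreviate $\nu_l=\|\mu_{al}-\mu_{bl}\|^2$. The SNR is $\Delta_{\min}^2=\min_{a\ne b}\Delta^2(a,b)$, where
$$\Delta^2(a,b)=\log(p/q)\,(n_ap-n_bq)+\sum_ln_l\Pi_{al}\nu_l .$$
The misclustering rate is $r(y,z)=\frac1n\min_\tau|\{i:y_i\ne\tau(z_i)\}|$, where $\tau$ ranges over the permutations of $[K]$.

### 2.2 Algorithm description

Let $y$ be a labeling with classes $\hat{\mathcal C}_k$ of sizes $\hat n_k$. One step of sIR-VEC produces a labeling $y^+$ as follows.

1. With sums over $\hat{\mathcal C}_k\times\hat{\mathcal C}_l$, compute
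$$\hat\Pi_{kl}=\frac{\sum A_{ij}}{\hat n_k\hat n_l},\qquad\hat\mu_{kl}=\frac{\sum A_{ij}G_{ij}}{\sum A_{ij}}.$$
2. Let $y_i^+$ be any $k$ maximizing
$$\mathrm{MAP}_i(k)=\sum_l\sum_{j\in\hat{\mathcal C}_l}\Big[A_{ij}\log\hat\Pi_{kl}+(1-A_{ij})\log(1-\hat\Pi_{kl})-A_{ij}\|G_{ij}-\hat\mu_{kl}\|^2\Big].\tag{2.1}$$

The iterates are $z^{(t+1)}=(z^{(t)})^+$. We set $0\log0=0$ and $0/0=0$, in agreement with the pseudo-inverse used by BS. These conventions matter only in Theorem 2.

## 3 Analysis method and main results

We first rewrite the score, then state the results and prove the two probabilistic lemmas. The deterministic step that joins them is proved in Section A.

### 3.1 Error decomposition

We merge each edge and its covariate into one vector of $\mathbb R^{1+d}$:
$$Y_{ij}=A_{ij}(1,G_{ij}),\qquad\theta_{kl}=\Pi_{kl}(1,\mu_{kl}),\qquad W_{ij}=Y_{ij}-\theta_{z_iz_j}.$$
The noise $W_{ij}$ is centered, and step 1 computes block averages:
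$$\hat\theta_{kl}:=\hat\Pi_{kl}(1,\hat\mu_{kl})=Y(\hat{\mathcal C}_k,\hat{\mathcal C}_l)/(\hat n_k\hat n_l).$$
Omitting the index $l$ means stacking over it, as in $\theta_k=(\theta_{kl})_{l\in[K]}$. The distances between communities are
$$\rho_{ab}=\|\theta_a-\theta_b\|,\qquad\rho=\min_{a\ne b}\rho_{ab}.$$

Consider the following function on $(0,1)\times\mathbb R^d$ and its Bregman divergence:
$$\phi(\pi,m)=\pi\log\pi+(1-\pi)\log(1-\pi)+\frac{\|m\|^2}{\pi},\qquad D(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle .$$
For $u=\pi(1,\mu)$ and $v=\pi'(1,\mu')$, direct calculation gives
$$\nabla\phi(u)=\Big(\log\frac{\pi}{1-\pi}-\|\mu\|^2,\;2\mu\Big),\qquad D(u,v)=\mathrm{KL}(\pi,\pi')+\pi\|\mu-\mu'\|^2,$$
where KL is the Kullback–Leibler divergence between Bernoulli laws.

Apart from the term $-A_{ij}\|G_{ij}\|^2$, which is free of $k$, the summand in (2.1) is the tangent plane of $\phi$ at $\hat\theta_{kl}$ evaluated at $Y_{ij}$. For any reference point $u$, this equals
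$$\phi(u)-D(u,\hat\theta_{kl})+\langle\nabla\phi(\hat\theta_{kl}),Y_{ij}-u\rangle.\tag{3.1}$$
Let $i\in\mathcal C_a$ and $b\ne a$. Taking $u=\theta_{al}$ gives
$$\hat M_i(b):=\mathrm{MAP}_i(a)-\mathrm{MAP}_i(b)=\hat D_{ab}+\langle\hat g,\hat R_i\rangle,\tag{3.2}$$
where
$$\hat D_{ab}=\sum_l\hat n_l\big[D(\theta_{al},\hat\theta_{bl})-D(\theta_{al},\hat\theta_{al})\big],\quad\hat g_l=\nabla\phi(\hat\theta_{al})-\nabla\phi(\hat\theta_{bl}),\quad\hat R_{il}=\sum_{j\in\hat{\mathcal C}_l}(Y_{ij}-\theta_{al}).$$
The *oracle margin* is the same quantity computed with the true partition and parameters:
$$M_i(b)=D_{ab}+\langle g,R_i\rangle,\tag{3.3}$$
where
$$D_{ab}=\sum_ln_lD(\theta_{al},\theta_{bl}),\qquad g_l=\nabla\phi(\theta_{al})-\nabla\phi(\theta_{bl}),\qquad R_{il}=W(\{i\},\mathcal C_l).$$

To compare the two margins we need the curvature of $\phi$. Its second derivative at $\pi(1,\mu)$ in the direction $(x_0,x)$ is
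$$\frac{x_0^2}{\pi(1-\pi)}+\frac2\pi\|x-x_0\mu\|^2 .$$
This is $\asymp(x_0^2+\|x\|^2)/p$ on the convex set $\mathcal U=\{(\pi,m):q/2\le\pi\le2p,\ \|m\|_\infty\le2\pi\}$, which contains the ball of radius $q/4$ around each $\theta_{kl}$. Also $\nabla_vD(u,v)=\nabla^2\phi(v)(v-u)$. Hence, for $u,v\in\mathcal U$,
$$D(u,v)\asymp\frac{\|u-v\|^2}p,\qquad\|\nabla\phi(u)-\nabla\phi(v)\|+\|\nabla_vD(u,v)\|\lesssim\frac{\|u-v\|}p.\tag{3.4}$$

Finally, $\mathrm{KL}(p,q)+\mathrm{KL}(q,p)\ge(p-q)\log(p/q)$, so $D_{ab}+D_{ba}\ge\Delta^2(a,b)+\Delta^2(b,a)$. With (3.4) and the formula for $D$, this gives
$$\sum_ln_l\Big[\frac{(\Pi_{al}-\Pi_{bl})^2}p+p\nu_l\Big]\asymp D_{ab}\asymp\frac{n\rho_{ab}^2}{Kp}\gtrsim\Delta_{\min}^2.\tag{3.5}$$

### 3.2 Convergence guarantee

We count each error in proportion to the distance between the two labels involved:
$$L(y)=\sum_i\rho_{z_iy_i}/\rho .$$
Our exponent is $I=\min_{a\ne b}I_{ab}$, where $I_{ab}=\max_{0\le s\le1}I_{ab}(s)$ and
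$$I_{ab}(s)=\sum_ln_l\Big[(1-s)\Pi_{al}+s\Pi_{bl}-\Pi_{al}^{1-s}\Pi_{bl}^{s}e^{-s(1-2s)\nu_l}\Big].$$

**Theorem 1.** *Assume A1–A4 and $\Delta_{\min}^2\gtrsim\log n$. For each constant $\gamma\in(0,1)$ there is $\epsilon>0$, independent of $K$, such that the following holds with probability $1-n^{-\Omega(1)}$. For every $z^{(0)}$ with $L(z^{(0)})\le\epsilon n/K^2$ and every $t\ge\log_2n$,*
$$r(z^{(t)},z)\le e^{-(1-\gamma)I}.$$

In particular, $z^{(0)}$ may depend on the data.

**Corollary 1** (Theorem 1 of BS). *Assume A1–A4, $\Delta_{\min}^2\asymp\log n$ and $\max_{a,b}\rho_{ab}\lesssim\rho$. The last condition is automatic if $np\asymp\log n$ or $K=2$. If $r(z^{(0)},z)\le\epsilon/K^2$ for a small enough constant $\epsilon$, then with probability $1-n^{-\Omega(1)}$,*
$$r(z^{(t)},z)\le e^{-c\Delta_{\min}^2}\qquad\text{for all }t\ge\log_2n,$$
*where $c>0$ is a constant. One may take for $c$ the constant constructed in Lemma 1 of BS.*

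*Proof.* The algorithm commutes with renaming the labels, so we may assume that $z^{(0)}$ differs from $z$ at no more than $\epsilon n/K^2$ nodes. Then $L(z^{(0)})\lesssim\epsilon n/K^2$, and Theorem 1 applies. Lemma 1 below and (3.5) give $I\gtrsim\Delta_{\min}^2$, which proves the bound for some $c>0$. The particular constant of BS is checked in Section B.

If $np\asymp\log n$, then (3.5) gives $\rho^2\gtrsim Kp^2$, while $\rho_{ab}^2\lesssim Kp^2$ always holds. If $K=2$, there is only one distance. ∎

**Remark 1.** The bounds of BS on their terms $G_1$, $G_2$ and $G_3$ use $np\lesssim\Delta_{\min}^2$, so Corollary 1 contains the regime of their argument. That argument takes place in the set of labelings with $\sum_i\Delta^2(z_i,y_i)\le\epsilon n\Delta_{\min}^2/K^2$. For communities of equal size we have $\rho_{ab}/\rho\lesssim\Delta^2(a,b)/\Delta_{\min}^2$, so Theorem 1 covers this set at every density.

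*Sketch of the proof of Theorem 1.* Few nodes have a small oracle margin (Section 3.4). Suppose that many of the other nodes of $\mathcal C_a$ receive the label $b$. Averaged over those nodes, (3.2) is at most zero and (3.3) is large. The noise bounds of Section 3.5 force these averages to be close, a contradiction. So each step halves the loss, up to the oracle error. The full proof is in Section A.

### 3.3 The weights cannot be dropped

Without the condition on the distances, Corollary 1 is false.

**Theorem 2.** *There are parameters with $K=3$ satisfying A1–A4 and $\Delta_{\min}^2\asymp\log n$ for which the following holds. For every fixed $\epsilon\in(0,1)$, some $z^{(0)}$ with $r(z^{(0)},z)\le\epsilon/K^2$ gives $r(z^{(t)},z)\ge1/3$ for all $t\ge1$, with probability $1-o(1)$.*

In the example, two communities are close and the third is far from both. A few nodes of the third displace an estimated center by more than the distance between the first two. Section C gives the proof.

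### 3.4 Oracle error

From here to the end of Section B, the hypotheses of Theorem 1 are in force. For $\delta\in(0,1)$, define the oracle error
$$\xi(\delta)=\sum_i\sum_{b\ne z_i}\frac{\rho_{z_ib}}\rho\,\mathbf 1\{M_i(b)\le\delta D_{z_ib}\}.$$
We bound it by the usual Chernoff calculation, as BS do.

**Lemma 1.** *For $i\in\mathcal C_a$ and $b\ne a$, we have $\mathbb P(M_i(b)\le\delta D_{ab})\le e^{\delta D_{ab}-I_{ab}}$. Moreover, $I_{ab}\asymp D_{ab}$.*

*Proof.* By (2.1), $M_i(b)$ is a sum of independent terms indexed by $j$. Let $j\in\mathcal C_l$, $\pi=\Pi_{al}$ and $\pi'=\Pi_{bl}$. If $A_{ij}=0$, the $j$-th term is $\log\frac{1-\pi}{1-\pi'}$. Given $A_{ij}=1$, it has law $\mathcal N(\log\frac\pi{\pi'}+\nu_l,\,4\nu_l)$. For $s\in[0,1]$, its contribution to $\mathbb Ee^{-sM_i(b)}$ is therefore the factor
$$(1-\pi)^{1-s}(1-\pi')^s+\pi^{1-s}\pi'^{\,s}e^{-s(1-2s)\nu_l}.$$
By the AM–GM inequality, the first summand is at most $1-(1-s)\pi-s\pi'$. Using $1-x\le e^{-x}$, we get $\mathbb Ee^{-sM_i(b)}\le e^{-I_{ab}(s)}$. Markov's inequality gives the tail bound.

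Since $\mathbb EM_i(b)=D_{ab}$, Jensen's inequality gives $I_{ab}\le D_{ab}$. Conversely, the $l$-th bracket in $I_{ab}(1/4)$ is
$$\Big(\tfrac34\pi+\tfrac14\pi'-\pi^{3/4}\pi'^{\,1/4}\Big)+\pi^{3/4}\pi'^{\,1/4}\big(1-e^{-\nu_l/8}\big)\gtrsim\frac{(\pi-\pi')^2}p+p\nu_l,$$
by Taylor's formula, because $\pi\asymp\pi'\asymp p$ and $\nu_l\le4d$. Now apply (3.5). ∎

**Corollary 2.** *For each $\gamma\in(0,1)$ there is a constant $\delta\in(0,1)$, independent of $K$, such that $\xi(\delta)\le\frac n4e^{-(1-\gamma)I}$ with probability $1-n^{-\Omega(1)}$.*

*Proof.* Choose $\delta$ so that $\delta D_{ab}\le\gamma I_{ab}/3$ for all $a\ne b$. By (3.5) and Lemma 1, $\rho_{ab}/\rho\asymp\sqrt{I_{ab}/I}$ and $I\gtrsim\log n$. So $4K\rho_{ab}/\rho\le e^{\gamma I_{ab}/3}$ for large $n$, and $\mathbb E\xi(\delta)\le\frac n4e^{-(1-2\gamma/3)I}$. By Markov's inequality, the claim fails with probability at most $e^{-\gamma I/3}$. ∎

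### 3.5 Control of the noise

Put $\sigma=\sqrt{np\log n}$. By A4 and (3.5),
$$\log n\lesssim\sigma\lesssim n\rho/\sqrt K.\tag{3.6}$$

**Lemma 2.**

*(a) For each deterministic $T\subset[n]$, we have $\max_i\|W(\{i\},T)\|\lesssim\sigma$ with probability $1-O(1/n)$.*

*(b) For each constant $\eta>0$, with probability $1-O(1/n)$,*
$$\|W(S,T)\|\le\eta\sigma\max(|S|,|T|)\qquad\text{for all }S,T\subset[n].$$

*Proof.* Since $d=O(1)$, it suffices to bound from above one coordinate $w$ of $W$ or of $-W$. Write $w_{ij}=X-\mathbb EX$, where $X$ is the corresponding coordinate of $\pm Y_{ij}$. It vanishes unless $A_{ij}=1$. In that case it is $\pm1$, or a Gaussian with variance one and mean in $[-1,1]$. So for any constant $B$ and $0\le\lambda\le B$,
$$\log\mathbb Ee^{\lambda w_{ij}}\le\mathbb E[e^{\lambda X}-1-\lambda X]\le\lambda^2\,\mathbb E[X^2e^{B|X|}]\le C_B\,p\lambda^2 .$$
Split $w(S,T)$ into the parts $i\le j$ and $i>j$, each of which has independent terms. The Cauchy–Schwarz and Markov inequalities give, with a larger $C_B$,
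$$\mathbb P(w(S,T)\ge x)\le\exp\big(-\lambda x+C_B\,p\lambda^2|S||T|\big),\qquad0\le\lambda\le B.\tag{3.7}$$

(a) Take $\lambda=(\log n)/\sigma$, which is bounded by (3.6), and $x=(C_B+2)\sigma$. Then (3.7) is at most $n^{-2}$ for $S=\{i\}$. Sum over $i$.

(b) Let $N_m=m\log(en/m)$, so that $\log n\le N_m\le n$ for $1\le m\le n$. Since $\sum_{k\le m}\binom nk\le e^{N_m}$, at most $e^{2N_m}$ pairs satisfy $\max(|S|,|T|)=m$. For these take $x=\eta\sigma m$ and $\lambda=5N_m/x$, which is again bounded by (3.6). For large $n$, the exponent in (3.7) is at most
$$-5N_m+\frac{25\,C_BN_m^2}{\eta^2\,n\log n}\le-4N_m .$$
The total failure probability is at most $\sum_{m=1}^ne^{-2N_m}\le1/n$. ∎

The rest of the proof of Theorem 1 is deterministic.

**Lemma 3.** *For each $\delta\in(0,1)$ there is $\epsilon\in(0,1)$, independent of $K$, with the following property. Suppose that the bound of Lemma 2(a) holds for $T=\mathcal C_1,\dots,\mathcal C_K$, and that of Lemma 2(b) holds with $\eta=\epsilon/K^3$. Then every labeling $y$ with $L(y)\le\epsilon n/K^2$ satisfies*
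$$L(y^+)\le\tfrac12L(y)+\xi(\delta).$$

## 4 Conclusion and perspectives

Averaging the score over a set of misclassified nodes reduces the analysis of sIR-VEC to sums of the noise over rectangles. The dependence between the graph and the covariates needs no separate treatment, since both are coordinates of $Y_{ij}$.

The argument uses $np\gtrsim\log n$ to keep $\lambda$ bounded in Lemma 2, so sparser graphs would need more care. Estimated covariance matrices are another natural extension, since the score remains affine once $A_{ij}G_{ij}G_{ij}^\top$ is appended to $Y_{ij}$.

# Supplementary Material

Section A completes the convergence proof. Section B compares our exponent with the constant of BS, and Section C gives the counterexample.

## A Proof of Theorem 1

### A.1 Proof of Lemma 3

Write $L=L(y)$ and $h=|\{j:y_j\ne z_j\}|$. Then $|\hat n_l-n_l|\le h\le L\le\epsilon n/K^2$, so $\hat n_l\asymp n/K$ once $\epsilon\le1/(2\alpha)$. Since $\theta$ is symmetric, $\|\theta_{az_j}-\theta_{ay_j}\|\le\rho_{z_jy_j}$. Therefore
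$$\sum_l\sum_{j\in\hat{\mathcal C}_l}\|\theta_{az_j}-\theta_{al}\|\le\rho L\qquad\text{for every }a.\tag{A.1}$$

**The estimated parameters.** We have
$$\hat\theta_{kl}-\theta_{kl}=\frac1{\hat n_k}\sum_{i\in\hat{\mathcal C}_k}(\theta_{z_il}-\theta_{kl})+\frac1{\hat n_k\hat n_l}\sum_{i\in\hat{\mathcal C}_k}\sum_{j\in\hat{\mathcal C}_l}(\theta_{z_iz_j}-\theta_{z_il})+\frac{W(\hat{\mathcal C}_k,\hat{\mathcal C}_l)}{\hat n_k\hat n_l}.$$
Stack over $l$. The first two terms have norm $\lesssim K\rho L/n$, by the definition of $L$ and by (A.1) respectively. The third has norm $\lesssim\sqrt K\,\eta\sigma K^2/n\lesssim\eta K^2\rho$, by Lemma 2(b) and (3.6). Hence
$$\omega:=\max_k\|\hat\theta_k-\theta_k\|\lesssim\epsilon\rho/K.\tag{A.2}$$
Since $\rho\lesssim\sqrt K\,p$, every $\hat\theta_{kl}$ lies in $\mathcal U$ when $\epsilon$ is small.

Fix $a\ne b$. By (3.4) and (A.2),
$$\|\hat g-g\|\lesssim\frac{\epsilon\rho}{Kp},\qquad\|\hat g\|\lesssim\frac{\rho_{ab}}p.\tag{A.3}$$
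To pass from $D_{ab}$ to $\hat D_{ab}$, replace $n_l$ by $\hat n_l$, then replace $\theta_{bl}$ by $\hat\theta_{bl}$, then subtract $\sum_l\hat n_lD(\theta_{al},\hat\theta_{al})$. By (3.4), the mean value theorem and Cauchy–Schwarz in $l$, these three changes give
$$|\hat D_{ab}-D_{ab}|\lesssim\frac{h\rho_{ab}^2}p+\frac{n(\rho_{ab}+\omega)\omega}{Kp}+\frac{n\omega^2}{Kp}\lesssim\epsilon\,\frac{n\rho_{ab}^2}{Kp}.\tag{A.4}$$

**Averaging over the mistakes.** Consider the nodes sent from $a$ to $b$ despite a good oracle margin:
$$S=\{i\in\mathcal C_a:\ y_i^+=b,\ M_i(b)>\delta D_{ab}\}.$$
We claim that
$$|S|\,\rho_{ab}/\rho\le L/(2K^2).\tag{A.5}$$
Summing (A.5) over the pairs $a\ne b$ proves the lemma, because all other mistakes are counted in $\xi(\delta)$.

Suppose that (A.5) fails. Then $S$ is nonempty and $\max(1,h/|S|)\le2K^2\rho_{ab}/\rho$. Let $\hat R$ and $R$ be the averages of $\hat R_i$ and $R_i$ over $S$. Every $i\in S$ has $\hat M_i(b)\le0$. Subtracting (3.2) from (3.3) and averaging gives
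$$\delta D_{ab}<(D_{ab}-\hat D_{ab})+\langle g-\hat g,R\rangle+\langle\hat g,R-\hat R\rangle.\tag{A.6}$$

By Lemma 2(a) and (3.6), $\|R\|\lesssim\sqrt K\sigma\lesssim n\rho$. Next,
$$\hat R_l-R_l=\frac{W(S,\hat{\mathcal C}_l\setminus\mathcal C_l)-W(S,\mathcal C_l\setminus\hat{\mathcal C}_l)}{|S|}+\sum_{j\in\hat{\mathcal C}_l}(\theta_{az_j}-\theta_{al}).$$
Both set differences have at most $h$ elements. Lemma 2(b), (A.1) and (3.6) therefore give
$$\|\hat R-R\|\le2\sqrt K\,\eta\sigma\max(1,h/|S|)+\rho L\lesssim\eta K^2n\rho_{ab}+\rho L\lesssim\epsilon n\rho_{ab}/K .$$

Together with (A.3) and (A.4), these bounds show that each of the three terms in (A.6) is $\lesssim\epsilon n\rho_{ab}^2/(Kp)\asymp\epsilon D_{ab}$. This is a contradiction when $\epsilon$ is a small enough multiple of $\delta$. ∎

### A.2 Iteration

Take $\delta$ from Corollary 2 and then $\epsilon$ from Lemma 3. With probability $1-n^{-\Omega(1)}$, the hypotheses of Lemma 3 hold and
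$$\xi(\delta)\le\frac n4e^{-(1-\gamma)I}\le\frac{\epsilon n}{2K^2}.$$
By induction, every iterate then satisfies $L(z^{(t)})\le\epsilon n/K^2$, and
$$n\,r(z^{(t)},z)\le L(z^{(t)})\le2^{-t}L(z^{(0)})+2\xi(\delta).$$
For $t\ge\log_2n$, the right side is at most $\frac12+2\xi(\delta)$. The left side is a nonnegative integer, so it is at most $4\xi(\delta)\le ne^{-(1-\gamma)I}$. ∎

## B The constant in Corollary 1

Define
$$J_{ab}(s)=\sum_ln_l\Big[\Pi_{al}-\Pi_{al}^{1-s}\Pi_{bl}^se^{-s(1-2s)\nu_l}\Big].$$
In the proof of their Lemma 1, BS bound a log-moment generating function at a constant $t^*=-s<0$ by $-J_{ab}(s)$. They bound this in turn by $-c'\Delta^2(a,b)/2$ and take $c=c'/4$. So, for every ordered pair $a\neq b$, their constant satisfies
$$2c\Delta_{\min}^2\le J_{ab}(s)\qquad\text{for some constant }s>0.\tag{B.1}$$
We show that (B.1) implies $c\Delta_{\min}^2\le(1-\gamma)I$ for a constant $\gamma>0$. Theorem 1 then gives Corollary 1 with this $c$.

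Choose $(a,b)$ with $I_{ab}=I$, and let $s$ and $s'$ be the constants in (B.1) for $(a,b)$ and $(b,a)$. Put
$$u=\frac s{s+s'},\qquad\beta_l=e^{-u(1-u)\nu_l/2},\qquad x_l=(\Pi_{bl}/\Pi_{al})^{u/2}.$$
Then $(1-u)s=us'$, and
$$(1-u)s(1-2s)+us'(1-2s')=2u(1-u)(s+s')(1-s-s')\le u(1-u)/2 .$$
The AM–GM inequality with weights $1-u$ and $u$ now gives
$$\begin{aligned}2c\Delta_{\min}^2&\le(1-u)J_{ab}(s)+uJ_{ba}(s')\\&\le\sum_ln_l\big[(1-u)\Pi_{al}+u\Pi_{bl}-\Pi_{al}x_l^2\beta_l\big]\\&=2I_{ab}(u/2)-\sum_ln_l\Pi_{al}\big[1-\beta_l+\beta_l(1-x_l)^2\big].\end{aligned}$$
Since $u\in(0,1)$ is a constant, $1-\beta_l\asymp\nu_l$ and $\beta_l(1-x_l)^2\asymp(\Pi_{al}-\Pi_{bl})^2/p^2$. By (3.5) and Lemma 1, the last sum is at least $2\gamma I$ for a constant $\gamma>0$. As $I_{ab}(u/2)\le I$, the claim follows. ∎

## C Proof of Theorem 2

Take three communities of size $n/3$, with $d=1$, $p=n^{-1/2}$, $q=(1-1/n)p$ and
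$$\mu_{kl}=\frac{f_k+f_l}2,\qquad(f_1,f_2,f_3)=\Big(0,\sqrt{\tfrac{\log n}{np}},1\Big).$$
Then A1–A4 hold and $\Delta_{\min}^2=(\frac14+o(1))\log n$.

Obtain $z^{(0)}$ from $z$ by giving the label 1 to a fixed set of $\lfloor\epsilon n/9\rfloor$ nodes of $\mathcal C_3$. The averages of $f_{z_j}$ over the three initial classes converge to
$$(\bar f_1,\bar f_2,\bar f_3)=\Big(\frac\epsilon{3+\epsilon},\,0,\,1\Big).$$
These classes are deterministic, and $\sigma=o(np)$. By Lemma 2(a), with probability $1-o(1)$ and uniformly in $i$,
$$X_{il}:=\frac{Y(\{i\},\hat{\mathcal C}_l)}{\hat n_l}=p\Big(1,\frac{f_{z_i}+\bar f_l}2\Big)+o(p),\qquad\text{and hence}\qquad\hat\theta_{kl}=p\Big(1,\frac{\bar f_k+\bar f_l}2\Big)+o(p).$$
Apply (3.1) with $u=X_{il}$. Up to a term free of $k$,
$$\mathrm{MAP}_i(k)=-\sum_l\hat n_lD(X_{il},\hat\theta_{kl})=-\frac{np}4\big[(f_{z_i}-\bar f_k)^2+o(1)\big].$$
So every node of $\mathcal C_1\cup\mathcal C_2$ takes the label 2, and every node of $\mathcal C_3$ takes the label 3.

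Once class 1 is empty, $\hat\Pi_{1l}=0$ for all $l$. Every node has an edge, since $X_{il}\ne0$, so its score for the label 1 is $-\infty$. Its score for its current label is finite. The label 1 is therefore never used again, and $r(z^{(t)},z)\ge1/3$ for all $t\ge1$. ∎
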